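# A Reversal Theorem for Out-of-Distribution (OOD) Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An OOD detector must separate two distributions while observing only one of them. We ask what happens to learnability when the two exchange roles. We show that if the in-distributions are uniformly integrable, then any uniform learner can be converted into a uniform learner for the reversed problem, with no assumption on the other distribution. For bounded densities we determine the worst-case cost of reversal up to an absolute constant. We also show that uniform integrability is exactly the condition required, and that non-uniform learnability is not reversible. Finally, we find the minimax exponents in both directions for Hölder and Sobolev densities. Smoothness of the unseen distribution turns out to be at least as useful as smoothness of the observed one, and in one case it is the only kind that helps.

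## 1 Introduction

In OOD detection, a learner receives samples from an in-distribution (ID) and must later distinguish it from an OOD distribution that it has never observed. The two distributions play very different roles, and exchanging them can change the outcome. In practice, likelihood-based detectors fail when CIFAR-10 is ID and SVHN is OOD, but not in the opposite order [4]. In theory, a problem can be easy from positive examples and hard from negative ones [5].

Against this background, one finding of Garov and Chaudhuri [1] stands out. For disjoint supports, they obtain the same learnability results whether Hölder continuity is assumed of the ID density or of the OOD density. The two cases need different algorithms, yet they share one row of the table of results. Is this a feature of Hölder continuity, or an instance of a general law? That is: *if OOD detection is learnable, does it stay learnable when the ID and OOD distributions are exchanged?*

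We answer this question as follows.

- We prove a Reversal Theorem: uniform learnability survives the exchange whenever the original ID distributions are uniformly integrable. The reduction uses the original learner as a black box.
- For ID densities bounded by $B$, a learner with risk $r$ on $n$ samples gives a reversed learner with risk $O\big(\sqrt{B(r+n\log B/m)}\big)$ on $m$ samples. We show that this is optimal in all four parameters.
- We show that reversibility characterizes uniform integrability. We also show that non-uniform learnability is not reversible, even when all densities are bounded.
- We determine learnability and the minimax exponent in both directions when one density is Hölder or Sobolev and the other distribution is arbitrary. The two Hölder problems differ by a logarithmic factor, and the two Sobolev problems by a polynomial one. Exactly one space, $W^{d,1}$, is learnable in only one direction.

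## 2 Preliminaries

The instance space $\mathcal X$ is a standard Borel space. We write $P\varphi=\int\varphi\,dP$ and denote the empirical distribution of a sample $S$ by $\hat S$. Logarithms are natural unless a base is shown.

### 2.1 Some Definitions

As in [1, 2], a **domain** is a pair $(P,Q)$ of distributions, with $P$ the ID and $Q$ the OOD distribution. A **domain space** $\mathcal D$ is a set of domains.

A **hypothesis** is a measurable $h:\mathcal X\to[0,1]$, where $h(x)$ is the probability of accepting $x$ as ID. Thresholding $h$ at a uniformly random level gives a binary hypothesis with the same expected errors. The **risk** of $h$ on $(P,Q)$ is the sum $P(1-h)+Qh$ of its ID and OOD risks.

An **$n$-sample learner** is a jointly measurable map $(Z,x)\mapsto A_Z(x)\in[0,1]$ on $\mathcal X^n\times\mathcal X$.

**Definition 1 (Minimax risk).** We set
$$\mathcal R_n(\mathcal D)=\inf_A\ \sup_{(P,Q)\in\mathcal D}\ \mathbb E_{Z\sim P^n}\big[P(1-A_Z)+QA_Z\big],$$
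and call $\mathcal D$ **uniformly learnable** if $\mathcal R_n(\mathcal D)\to0$.

By Markov's inequality, this is the realizable uniform learnability of [1] with unrestricted hypotheses, for any OOD probability $\alpha\in(0,1)$. Rejecting everything has risk $1$, so $\mathcal R_n\le1$.

Following [1], $\mathcal D$ is **non-uniformly learnable** if for every $\epsilon>0$ some learner achieves expected risk at most $\epsilon$ on every domain, drawing as many samples as it likes but stopping almost surely.

**Definition 2 (Reversal).** The **reversal** of $\mathcal D$ is $\mathcal D^{\top}=\{(Q,P):(P,Q)\in\mathcal D\}$.

## 3 A Summary of the Reversal Results

### 3.1 Assumptions

**Separation Assumptions.** A domain over a separable metric space satisfies the **Disjoint Supports Assumption (DSA)** of [1] if $\operatorname{supp}P\cap\operatorname{supp}Q=\emptyset$. The Reversal Theorem does not need it.

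**Distributional Assumptions.** Our main assumption prevents mass from concentrating on arbitrarily small sets.

**Assumption 1.** A family $\mathcal P$ of distributions is **uniformly integrable** if its members have densities with respect to one probability measure $\mu$, and
$$t(B):=\sup_{P\in\mathcal P}\int\Big(\frac{dP}{d\mu}-B\Big)_+d\mu\longrightarrow0\quad\text{as }B\to\infty .$$
It is **$B$-bounded** if $t(B)=0$, that is, if $P\le B\mu$ for all $P\in\mathcal P$.

For smoothness we use two families of norms on $\mathbb R^d$. If $1\le p<\infty$ and $s\ge1$ is an integer, $\|\cdot\|_{s,p}$ is the Sobolev norm of $W^{s,p}$. If $p=\infty$ and $s=j+\gamma$ with $j\ge0$ an integer and $\gamma\in(0,1]$, it is the Hölder norm of $C^{j,\gamma}$. Throughout,
$$\sigma=s-d/p .$$

**Assumption 2.** Let $\mathcal F$ be the set of probability densities $f$ supported in $[0,1]^d$ with $\|f\|_{s,p}\le C$. Here $C$ is any constant above a threshold $C_0(s,p,d)$. The **Smooth ID** space $\mathcal D_{\mathcal F}$ consists of all domains over $\mathbb R^d$ that satisfy DSA and have ID density in $\mathcal F$. Its reversal $\mathcal D_{\mathcal F}^\top$ is the **Smooth OOD** space.

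### 3.2 A Reversing Learner

Suppose that $A$ learns $\mathcal D$. In the reversed problem we observe $Q$, so we cannot run $A$ on the samples from $P$ that it expects. Instead, we consider the average output of $A$ under every plausible law for its input. For $L\ge1$, let $\Phi_L$ be the set of functions
$$\varphi_\xi(x)=\int A_z(x)\,\xi(dz),\qquad \xi\text{ a probability measure on }\mathcal X^n\text{ with }\xi\le L\mu^n .$$
The space $L^1(\mu^n)$ is separable and $\sup_x|\varphi_\xi-\varphi_{\xi'}|\le \mathrm{TV}(\xi,\xi')$. We may therefore fix a sequence $\varphi_1,\varphi_2,\dots$ that is dense in $\Phi_L$ in the supremum norm.

**Definition 3.** Given $S\in\mathcal X^m$ and $\lambda>0$, put $\theta=(1+\log L)/m$. The **Reversal Procedure** starts from $h\equiv1$. As long as some $j$ satisfies
$$\mu(h\varphi_j)>\lambda(\hat S\varphi_j+\theta),$$
it takes the least such $j$ and replaces $h$ by $h(1-\varphi_j)$. Its output is denoted $h_S$.

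In words, the procedure rejects a region that $A$ might have accepted whenever this removes much reference mass and little of the sample.

**Proposition 1.** *The Reversal Procedure terminates and is an $m$-sample learner. Moreover:*

1. *$\mu(h_S\varphi)\le\lambda(\hat S\varphi+\theta)$ for every $S$ and every $\varphi\in\Phi_L$.*
2. *$\mathbb E_{S\sim Q^m}\,Q(1-h_S)\le4/\lambda$ for every distribution $Q$.*

### 3.3 Summary of the Results

Section 4 treats arbitrary domain spaces. Section 5 treats smooth densities, with the results shown in Table 1. All proofs are in the appendices.

**Table 1: Minimax risk with $n$ samples.**

| | Smooth ID | Smooth OOD |
|---|---|---|
| $\sigma<0$, or $\sigma=0$ and $p>1$ | $1$ (not learnable) | $1$ (not learnable) |
| $\sigma=0$ and $p=1$, that is, $W^{d,1}$ | $1$ (not learnable) | $\asymp n^{-1/2}$ |
| $\sigma>0$ | $\asymp(\log n/n)^{\sigma/(\sigma+d)}$ † | $\asymp n^{-s/(s+d)}$ |

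† If $1<p<\infty$ and $\sigma$ is an integer, we prove the upper bound only up to a factor $n^{o(1)}$.

## 4 Reversal and Uniform Integrability

**Theorem 1 (Reversal Theorem).** *If $\mathcal D$ is uniformly learnable and its ID distributions are uniformly integrable, then $\mathcal D^\top$ is uniformly learnable. For any $\mathcal D$ whose ID distributions are $B$-bounded, and all $n,m\ge1$,*
$$\mathcal R_m(\mathcal D^\top)\le4\sqrt{B\Big(\mathcal R_n(\mathcal D)+\frac{1+n\log B}{m}\Big)} .\tag{1}$$

The OOD distributions of $\mathcal D$, which are the ones the reversed learner observes, are unrestricted. They may be singular with respect to $\mu$. If both sides are uniformly integrable, we can apply the theorem twice: **$\mathcal D$ is uniformly learnable if and only if $\mathcal D^\top$ is.**

In terms of sample complexity, (1) says the following. If $n$ samples give risk $\epsilon^2/(32B)$ for $\mathcal D$, then $\lceil32B(1+n\log B)/\epsilon^2\rceil$ samples give risk $\epsilon$ for $\mathcal D^\top$. Both the loss in accuracy and the growth in sample size are unavoidable.

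**Theorem 2 (Cost of Reversal).** *Let $B\ge48$, $n\ge32$, $m\ge1$ and $2^{-n/2}\le r\le1$. There is a domain space $\mathcal D$ over a finite set, satisfying DSA and with all its distributions $B$-bounded, such that $\mathcal R_n(\mathcal D)\le r$ and*
$$\mathcal R_m(\mathcal D^\top)\ge\frac1{46}\min\Big\{1,\sqrt{B\Big(r+\frac{n\log B}{m}\Big)}\Big\}.$$

We next ask whether a weaker assumption than uniform integrability would do. A family can be reversible for a vacuous reason: a distribution of full support on $\mathcal X=\mathbb N$ belongs to no learnable domain. To leave room for the OOD distribution, we allow conditioning on likely events and set
$$\mathcal P^\circ=\{P(\cdot\mid E):P\in\mathcal P,\ P(E)\ge1/2\}.$$

**Theorem 3.** *A family $\mathcal P$ is uniformly integrable if and only if every uniformly learnable domain space with ID distributions in $\mathcal P^\circ$ has a uniformly learnable reversal.*

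Finally, reversal separates the two notions of learnability in [1]. The reason is that only one of the two distributions may reveal when it is safe to stop sampling.

**Theorem 4.** *There is a domain space over $[0,5]$, satisfying DSA and with all Lebesgue densities at most $4$, that is non-uniformly learnable while its reversal is **not**.*

## 5 Results of Table 1

By Sobolev embedding, $\mathcal F$ is bounded in $L^q$ for some $q>1$, so it is uniformly integrable. Theorem 1 therefore says that Smooth OOD is uniformly learnable whenever Smooth ID is. We now compare the two directly. Constants in this section may depend on $s,p,d$ and $C$.

### 5.1 Low Smoothness Is Not Enough

**Theorem 5.** *If $\sigma\le0$, then $\mathcal R_n(\mathcal D_{\mathcal F})=1$ for all $n$. If moreover $(s,p)\ne(d,1)$, then $\mathcal R_n(\mathcal D_{\mathcal F}^\top)=1$ for all $n$.*

The two obstructions differ. One tiny hole in a smooth ID density is enough to hide the whole OOD distribution. One hole in a smooth OOD density hides nothing, because the learner sees the ID samples that fall there. The adversary then needs far more holes than there are samples. In $W^{d,1}$ each tiny hole costs a constant amount of norm, so only the first obstruction is available.

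### 5.2 Smooth OOD Distributions

Let $V$ be the space of polynomials of degree less than $s$, and let $K=\dim V$. Partition $[0,1]^d$ into $k^d$ equal cubes. The **Polynomial Hull Procedure** accepts every point outside $[0,1]^d$. It accepts a point $x$ in a cube $I$ if
$$|\pi(x)|\le K\max_{z\in S\cap I}|\pi(z)|\qquad\text{for all }\pi\in V,$$
where an empty maximum is $0$. This condition can be checked by a linear program.

**Theorem 6.** *If $\sigma>0$ or $(s,p)=(d,1)$, then $\mathcal R_n(\mathcal D_{\mathcal F}^\top)\asymp n^{-s/(s+d)}$. The Polynomial Hull Procedure attains this rate.*

The case $(s,p)=(d,1)$ shows that the converse of Theorem 1 fails when only one side is uniformly integrable. On the line, for example, the bound $\int|f'|\le C$ is useless when $f$ is the ID density. When $f$ is the OOD density, it gives the rate $n^{-1/2}$.

### 5.3 Smooth ID Distributions

**Theorem 7.** *If $\sigma>0$, then $\mathcal R_n(\mathcal D_{\mathcal F})\gtrsim(\log n/n)^{\sigma/(\sigma+d)}$. A matching upper bound holds if $p\in\{1,\infty\}$ or $\sigma\notin\mathbb N$. In the remaining cases the upper bound holds with every smaller exponent.*

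The upper bound uses the thresholded histogram of [1]. For Hölder densities $\sigma=s$, and the two directions differ by the factor $(\log n)^{s/(s+d)}$. For $p<\infty$ the exponents differ.

## 6 Related Work

**OOD Detection Theory.** Fang et al. [2, 3] introduced the domain space framework. They proved learnability for bounded densities when a hypothesis class of finite dimension realizes the domains. Garov and Chaudhuri [1] introduced non-uniform OOD learnability and the two Hölder settings, for which they gave learners but no matching lower bounds on rates. To our knowledge, the reversal of a general domain space has not been studied before.

**Learning from One Class.** The limits of positive-only learning go back to Natarajan [6]; see [7] for recent work. Its asymmetry with negative-only learning appears in [5]. The closest result to Theorem 1 is due to Lee, Mehrotra and Zampetakis [8]. They learn any VC class from positive samples when the data distribution is smooth with respect to a reference distribution. Theorem 1 involves no hypothesis class and places no condition on the observed distribution.

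The idea of repeatedly removing regions that have large reference mass and little sample mass comes from earlier work, notably the Rejectron algorithm [9] and the iterated pessimistic ERM of [8]. Our generalization step is the standard PAC-Bayes change of measure [10]. Our addition is to apply it with the training sets of the forward learner as the parameter space.

**Nonparametric Estimation.** Estimating a support by thresholding a density estimate is classical [11]. Theorem 6 draws on the principle that a Sobolev function with many zeros is small [12], and on barycentric spanners [13]. Our detector is a local, supremum-norm relative of the empirical Christoffel function [14].

## 7 Discussion and Conclusions

The agreement between the two Hölder cases in [1] reflects a general implication. Any uniformly integrable model that makes OOD detection uniformly learnable when assumed of the ID distribution also does so when assumed of the OOD distribution. The converse holds if both sides are uniformly integrable, and can fail otherwise.

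The Reversal Procedure is not computationally efficient in general, and it would be interesting to know when efficient learners can be reversed. In high dimensions $B$ may be exponentially large, so Theorem 2 leaves room for substantial asymmetry at practical sample sizes.

## Appendix A

This appendix proves the results of Sections 3 and 4.

### A.1 The Reversal Theorem

**Proof of Proposition 1.** A round that selects $j$ lowers $\mu h$ by more than $\lambda(\hat S\varphi_j+\theta)$. Since $\mu h$ starts at $1$, the procedure stops after finitely many rounds $j_1,\dots,j_T$, and
$$\sum_{i=1}^T(\hat S\varphi_{j_i}+\theta)\le\frac1\lambda,\qquad T\le\frac1{\lambda\theta}\le\frac m\lambda .\tag{2}$$
The selected indices are measurable functions of $S$, so $h_S(x)$ is jointly measurable. At termination, claim 1 holds for every $\varphi_j$. It extends to $\Phi_L$ by uniform approximation.

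For claim 2, define
$$W=\int\exp\Big(m\big(\tfrac12QA_z-\hat SA_z\big)\Big)\,\mu^n(dz).$$
On $[0,1]$ we have $e^{-u}\le1-u/2$. Hence, for each $z$,
$$\mathbb E\,e^{-m\hat SA_z}\le(1-\tfrac12QA_z)^m\le e^{-mQA_z/2},$$
and so $\mathbb EW\le1$. For every $\xi\le L\mu^n$, Jensen's inequality gives
$$m\big(\tfrac12Q\varphi_\xi-\hat S\varphi_\xi\big)\le\log(LW)\le\log L+W .$$
Thus $Q\varphi\le2(\hat S\varphi+\theta)+2W/m$ simultaneously for all $\varphi\in\Phi_L$. Since $1-h_S\le\sum_i\varphi_{j_i}$, (2) yields $Q(1-h_S)\le2(1+W)/\lambda$. Taking expectations completes the proof. ∎

**Proof of Theorem 1.** Let $A$ be an $n$-sample learner with worst-case expected risk $r$ on $\mathcal D$.

*Bounded case.* Take $L=B^n$, so that $\theta=(1+n\log B)/m$. We show that $\mathcal R_m(\mathcal D^\top)\le4\sqrt{B(r+\theta)}$. We may assume $B(r+\theta)\le1$, since otherwise the bound is trivial. Run the Reversal Procedure with $\lambda=2/\sqrt{B(r+\theta)}$, and note that $B\lambda\ge1$.

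Fix $(P,Q)\in\mathcal D$. As $P^n\le L\mu^n$, the function $\varphi=\varphi_{P^n}$ lies in $\Phi_L$. By Fubini's theorem,
$$P(1-\varphi)+Q\varphi\le r.\tag{3}$$
In the reversed domain $S\sim Q^m$, and the OOD risk is $Ph_S$. By Proposition 1,
$$Ph_S\le P(1-\varphi)+B\mu(h_S\varphi)\le P(1-\varphi)+B\lambda(\hat S\varphi+\theta).\tag{4}$$
Since $\mathbb E\hat S\varphi=Q\varphi$ and $B\lambda\ge1$, (3) gives $\mathbb EPh_S\le B\lambda(r+\theta)$. The expected ID risk is at most $4/\lambda$. These two bounds sum to $4\sqrt{B(r+\theta)}$, and the infimum over $A$ gives (1).

*Uniformly integrable case.* Let $B\ge1$, choose $B'\ge1$ with $t(B')\le1/2$, and take $L=(2B')^n$. For an ID distribution $P$, let $P'$ be the normalization of $\min\{dP/d\mu,B'\}\,\mu$. Then $P'\le2B'\mu$ and $\mathrm{TV}(P,P')\le t(B')$.

Hence $\varphi=\varphi_{(P')^n}$ lies in $\Phi_L$ and satisfies (3) with $r+2nt(B')$ in place of $r$. Inequality (4) holds with an extra term $t(B)$. The same calculation gives
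$$\mathcal R_m(\mathcal D^\top)\le t(B)+4\sqrt{B\Big(\mathcal R_n(\mathcal D)+2nt(B')+\frac{1+n\log(2B')}m\Big)} .$$
Choosing $B$, $n$, $B'$ and $m$ large, in this order, makes the right side arbitrarily small. ∎

### A.2 The Cost of Reversal

Several of our lower bounds use the following form of the usual No Free Lunch argument.

**Lemma 1.** *Let $\nu_*$ and $\nu_{l,b}$, for $l\in[k]$ and $b\in\{0,1\}$, be distributions carried by disjoint sets. Let $0<\epsilon'\le\epsilon\le1$, let $w$ be uniform in $\{0,1\}^k$, and put $\nu_w=\frac1k\sum_l\nu_{l,w_l}$.*

*Suppose that the ID distribution is $\epsilon\nu_w+(1-\epsilon)\nu_*$. Suppose that, given $w$, the OOD distribution is drawn independently of the sample and has mean at least $\epsilon'\nu_{\mathbf 1-w}$. Then every $m$-sample learner has average risk at least $\epsilon'(1-m\epsilon/k)$.*

**Proof.** If $h$ is the output, the average risk is at least
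$$\frac{\epsilon'}k\sum_l\mathbb E\big[\nu_{l,w_l}(1-h)+\nu_{l,1-w_l}h\big].$$
With probability at least $1-m\epsilon/k$, no sample comes from the $l$-th pair. Given this event, $w_l$ is uniform and independent of the sample, so the $l$-th bracket has conditional mean $1$. ∎

**Proof of Theorem 2.** Set
$$u=\frac{n\log B}m,\qquad\epsilon=\frac1{16}\min\big\{1,\sqrt{B\max\{r,u\}}\big\},\qquad q=\lfloor B/3\rfloor,\qquad J=\Big\lfloor\frac B{6\epsilon}\Big\rfloor .$$
Then $q\ge16$ and $J\ge B/(12\epsilon)$. Since $\epsilon\ge\sqrt r/16\ge2^{-n/4}/16$ and $n\ge32$,
$$J\le q/\epsilon\le16q\,2^{n/4}\le q^{2+n/16}\le q^{n/8}.$$

The construction has $J$ regions, each containing $\ell$ pairs of points. A domain is indexed by a region $j\in[J]$ and a matrix $w\in\{0,1\}^{J\times\ell}$. Its ID distribution encodes a *message*, chosen as follows.

- *Case 1: $r\ge u$.* Take $\ell=m$. The message is $j$.
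- *Case 2: $r<u$.* Take $\ell=\lfloor\frac n8\log_2q\rfloor$. The message is $j$ together with the $j$-th row of $w$.

In both cases the set $\mathcal M$ of possible messages has size at most $q^{n/4}$.

*The domains.* Let $\mathcal X$ be the disjoint union of
$$\mathcal X_0=[J]\times[\ell]\times\{0,1\},\qquad\mathcal X_1=[q]^{\mathcal M}\times[q],\qquad\{*\}.$$
Let $\mu$ spread mass $1/3$ uniformly over each part. For $i\in\mathcal M$, let $\kappa_i$ be the law of $(v,v_i)$ with $v$ uniform in $[q]^{\mathcal M}$. The domain indexed by $(j,w)$, with message $i$, is
$$P=\epsilon\,\mathrm{Unif}\{(j,l,1-w_{jl}):l\in[\ell]\}+(1-\epsilon)\kappa_i,$$
$$Q=\epsilon\,\mathrm{Unif}\{(j',l,w_{j'l}):j'\in[J],\,l\in[\ell]\}+(1-\epsilon)\delta_* .$$
The supports are disjoint, $P\le\max\{6J\epsilon,3q\}\mu\le B\mu$, and $Q\le3\mu$.

*The forward problem.* The learner lists the messages $i'$ for which every sample $(v,a)\in\mathcal X_1$ has $a=v_{i'}$. The true message is always listed. Any other message survives each such sample with probability $1/q$, independently.

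The probability that at least $n/2$ samples miss $\mathcal X_1$ is at most $2^n\epsilon^{n/2}\le2^{-n}$. So the list fails to be a singleton with probability at most
$$2^{-n}+|\mathcal M|q^{-n/2}\le2^{1-n}\le r/2 .$$
On failure the learner rejects everything. Otherwise, in Case 1 it accepts $\mathcal X_1$ and region $j$, with risk $\epsilon/J\le12\epsilon^2/B\le r/2$. In Case 2 it accepts $\operatorname{supp}P$, which the message determines, with risk $0$. Hence $\mathcal R_n(\mathcal D)\le r$.

*The reversed problem.* Draw $j$ and $w$ uniformly. Lemma 1 with $k=J\ell$ and $\epsilon'=\epsilon$ gives
$$\mathcal R_m(\mathcal D^\top)\ge\epsilon\Big(1-\frac{m\epsilon}{J\ell}\Big).$$
In Case 1, clearly $m\epsilon/(J\ell)\le1/2$. In Case 2, $q\ge16$ gives $\log_2q\ge\log(3q+3)\ge\log B$. Therefore $\ell\ge\frac n8\log B-1\ge\frac3{32}n\log B$, and
$$\frac{m\epsilon}{J\ell}\le\frac{12m\epsilon^2}{B\ell}\le\frac{12\,n\log B}{256\,\ell}\le\frac12 .$$
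So $\mathcal R_m(\mathcal D^\top)\ge\epsilon/2$ in both cases. The theorem follows from $\max\{r,u\}\ge(r+u)/2$ and $32\sqrt2<46$. ∎

### A.3 Uniform Integrability Is Necessary

We use two classical facts about probability measures [15, Sections I.2 and I.4].

- *Bartle–Dunford–Schwartz.* If $\sup_{P\in\mathcal P}P(G_l)\to0$ for every sequence $G_l\downarrow\emptyset$, then $\mathcal P$ is uniformly absolutely continuous with respect to some probability measure, and hence uniformly integrable.
- *Rosenthal's lemma.* Given distributions $P_j$ and disjoint sets $E_j$, we can pass to a subsequence along which $P_j(\bigcup_{i\ne j}E_i)\le1/2$ for all $j$.

**Proof of Theorem 3.** If $\mathcal P$ is uniformly integrable, so is $\mathcal P^\circ$, because the conditioning at most doubles a density. Theorem 1 then applies.

Otherwise, there are $a>0$ and $G_l\downarrow\emptyset$ with $\sup_PP(G_l)>a$ for all $l$. Inductively choose $P_j\in\mathcal P$ and $l_1<l_2<\cdots$ so that the disjoint sets $E_j=G_{l_j}\setminus G_{l_{j+1}}$ satisfy $P_j(E_j)>a$. Pass to the subsequence from Rosenthal's lemma and relabel. Define
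$$P_j'=P_j\Big(\cdot\ \Big|\ \mathcal X\setminus\bigcup_{i\ne j}E_i\Big),\qquad\nu_j=P_j(\cdot\mid E_j),\qquad Q_{k,j}=\frac1{k-1}\sum_{i\in[k]\setminus\{j\}}\nu_i .$$
Then $P_j'\in\mathcal P^\circ$ and $P'_j\ge a\nu_j$. Let $\mathcal D=\{(P_j',Q_{k,j}):k\ge2,\ j\le k\}$.

A learner that sees a sample in some $E_j$ can accept the complement of $\bigcup_{i\ne j}E_i$, which has risk $0$. If it sees none, it rejects everything. Thus $\mathcal R_n(\mathcal D)\le(1-a)^n$.

For the reversal, fix an $m$-sample learner $A$ and an integer $k\ge2$. Put $\bar\nu=\frac1k\sum_{i\le k}\nu_i$ and $g=\mathbb E_{S\sim\bar\nu^m}A_S$. Since $\mathrm{TV}(Q_{k,j},\bar\nu)=1/k$, the expected risk on $(Q_{k,j},P_j')$ is at least
$$Q_{k,j}(1-g)+a\,\nu_jg-2m/k .$$
Averaging over $j\le k$ gives $\bar\nu(1-g)+a\bar\nu g-2m/k\ge a-2m/k$. Letting $k\to\infty$, we obtain $\mathcal R_m(\mathcal D^\top)\ge a$ for every $m$. ∎

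### A.4 Non-uniform Learnability Is Not Reversible

**Proof of Theorem 4.** For $k\ge2$, split $[0,1]$ into $2k$ equal intervals, grouped in $k$ pairs. Shrink each to a concentric closed interval of relative length $1-1/k$. Define $\nu^k_w$ as in Lemma 1, using the uniform distributions on the shrunken intervals. Let $\mathcal D$ consist of $(\mathrm{Unif}[4,5],\mathrm{Unif}[0,1])$ and all domains
$$\Big((1-\tfrac1k)\,\nu^k_{\mathbf 1-w}+\tfrac1k\mathrm{Unif}[2,3],\ \ \nu^k_w\Big),\qquad k\ge2,\ w\in\{0,1\}^k .$$
DSA holds, and all densities are at most $4$.

*$\mathcal D$ is non-uniformly learnable.* Fix $\delta>0$. If the first sample lies in $[4,5]$, output that interval. Otherwise, let $T$ be the time of the first sample in $[2,3]$. A union bound shows that $k\le T/\delta$ with probability at least $1-\delta$.

Form the finite partition generated by $[2,3]$ and all shrunken intervals with parameter at most $T/\delta$. If it has $N$ cells, draw $\lceil N/\delta\rceil$ fresh samples and accept the occupied cells. The expected ID mass of the unoccupied cells is at most $\delta$. The OOD risk is $0$ whenever $k\le T/\delta$. So the expected risk is at most $2\delta$.

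*$\mathcal D^\top$ is not.* Suppose a learner stops almost surely and has expected risk at most $1/2$ on every domain of $\mathcal D^\top$. Choose $m$ so that on $\mathrm{Unif}[0,1]$ it stops within $m$ samples with probability at least $0.9$.

Draw $w$ uniformly and then $m$ points from $\nu_w^k$. Compare this with drawing $m$ points from $\mathrm{Unif}[0,1]$. The two laws agree conditionally on the event that all points lie in shrunken intervals belonging to distinct pairs. Under both laws this event has probability tending to $1$ as $k\to\infty$. So for large $k$ the learner stops within $m$ samples with probability at least $0.8$, on average over $w$.

Truncate the learner at $m$ samples, rejecting everything if it has not stopped. Its average risk is then at most $0.5+0.2$. By Lemma 1, this risk is at least $(1-1/k)(1-m/k)$, a contradiction for large $k$. ∎

## Appendix B

This appendix proves the results of Section 5. We write $\|\cdot\|$ for $\|\cdot\|_{s,p}$, and $c,c_1,c_2,\dots$ for positive constants.

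### B.1 Some Standard Facts

Fix a smooth $\chi_0:\mathbb R^d\to[0,1]$ that is supported in the unit ball and equals $1$ on $B(0,1/2)$. Fix also a smooth density $f_0$ compactly supported in $(1/2,1)\times(0,1)^{d-1}$. We take $C_0\ge\|f_0\|+1$. Multiplication by $f_0$ is a bounded operator for $\|\cdot\|$.

**(F1) Scaling.** Let $g$ be smooth and supported in the closed unit ball. If $\rho\le1$ and the closed balls $B(y_i,\rho)$, $i\le k$, are disjoint, then a change of variables gives
$$\Big\|\sum_{i\le k}g\big((\cdot-y_i)/\rho\big)\Big\|\le c\,k^{1/p}\rho^{-\sigma}\|g\| .$$

**(F2) Small holes.** Let $\sigma\le0$. There are smooth $[0,1]$-valued functions $\chi$, each equal to $1$ near $0$, with supports shrinking to $\{0\}$ and with $\|\chi\|$ bounded. Unless $(s,p)=(d,1)$, we can also arrange that $\|\chi\|\to0$.

Indeed, by (F1), rescalings of $\chi_0$ suffice except when $\sigma=0$ and $p>1$. In that case take $\chi=\frac1N\sum_{j=N+1}^{2N}\chi_0(2^j\,\cdot)$. The derivatives of the summands live on disjoint annuli, so the derivatives of order $s$ have $L^p$ norm $O(N^{1/p-1})$. The terms of lower order tend to $0$ by scaling.

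**(F3) Local approximation.** Let $\sigma>0$ or $(s,p)=(d,1)$. Every $f\in\mathcal F$ has a continuous version. On each cube $I$ of side $\rho$ there is $\pi_I\in V$ with
$$e_I:=\sup_I|f-\pi_I|\le c\rho^\sigma|f|_{s,p,I},$$
where $|f|_{s,p,I}$ is the seminorm of order $s$ on $I$. This is the Bramble–Hilbert estimate [16, Section 4.3], or Taylor's theorem when $p=\infty$. For a partition of $[0,1]^d$ into such cubes, Hölder's inequality gives
$$\sum_I\rho^de_I\le c\,\rho^{d+\sigma}\rho^{-d(1-1/p)}=c\rho^s.\tag{5}$$

**(F4) Vanishing.** Let $\sigma>0$, with $p\in\{1,\infty\}$ or $\sigma\notin\mathbb N$. Then $\|f\|_{\sigma,\infty}\le c\|f\|$ by Sobolev embedding [17, Theorem 4.12]. If $f\in\mathcal F$ vanishes near $y$, Taylor's theorem at $y$ therefore gives $f(x)\le c|x-y|^\sigma$. In the remaining cases with $\sigma>0$, the same holds for every positive exponent below $\sigma$.

### B.2 Low Smoothness

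**Proof of Theorem 5.** Let $A$ be any $n$-sample learner, and let $P_0$ be the distribution with density $f_0$.

*Smooth ID.* Put $g=\mathbb E_{Z\sim P_0^n}A_Z$ and fix a point $y$. Take the OOD distribution $\delta_y$ and the ID density proportional to $f_0\,(1-\chi(\cdot-y))$, with $\chi$ from (F2).

For $C_0$ large enough, these domains eventually lie in $\mathcal D_{\mathcal F}$. Their ID distributions converge to $P_0$ in total variation. So the worst-case risk of $A$ is at least $P_0(1-g)+g(y)$. Averaging over $y\sim P_0$ gives $1$.

*Smooth OOD.* Suppose $(s,p)\neq(d,1)$. Given distinct points $y_1,\dots,y_k$, let the ID distribution $Q_y$ be uniform on them. Take the OOD density proportional to $f_0\,(1-\sum_i\chi(\cdot-y_i))$.

By (F2), these functions are eventually nonnegative, and they converge to $f_0$ both in $\|\cdot\|$ and in $L^1$. They therefore eventually lie in $\mathcal F$. So the worst-case risk of $A$ is at least
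$$\mathbb E_{S\sim Q_y^n}\big[Q_y(1-A_S)+P_0A_S\big].$$
Now draw the $y_i$ independently from $P_0$. Unless an index repeats, $n+1$ draws from $Q_y$ are independent draws from $P_0$. A repeat has probability at most $(n+1)^2/k$. The average of the display is thus at least $1-2(n+1)^2/k$, and we let $k\to\infty$. ∎

### B.3 Smooth OOD Distributions

**Proof of Theorem 6.** *OOD risk.* Let $f\in\mathcal F$ be the OOD density. By DSA and continuity, $f$ almost surely vanishes at every sample. Hence $|\pi_I|\le e_I$ on $S\cap I$. At any accepted $x\in I$ we then have
$$f(x)\le|\pi_I(x)|+e_I\le(K+1)e_I .$$
By (5), the OOD risk is almost surely at most $ck^{-s}$.

*ID risk.* Let $v(x)\in\mathbb R^K$ be the vector of monomials of degree less than $s$. Consider any $n+1$ points and a cube $I$ containing some of them. Among those, choose at most $K$ whose vectors form a basis of the span of all their vectors, with the largest possible absolute determinant in that span.

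By Cramer's rule, every other vector is a combination of the chosen ones with coefficients in $[-1,1]$. So each point of $I$ that was not chosen is accepted when the other $n$ points form the sample. By exchangeability, the expected ID risk is at most $Kk^d/(n+1)$. Taking $k=\lceil n^{1/(s+d)}\rceil$ proves the upper bound.

*Lower bound.* Now let $k=\lceil n^{d/(s+d)}\rceil$. Place $2k$ disjoint closed balls of radius $\rho\asymp k^{-1/d}$ in $(0,1/2)^d$. Let the $\nu_{l,b}$ be copies of one smooth density, rescaled to these balls. With $*$ a point outside the unit cube, take
$$\text{ID}=\epsilon\nu_w+(1-\epsilon)\delta_*,\qquad\text{OOD}=\epsilon\nu_{\mathbf 1-w}+(1-\epsilon)P_0 .$$
DSA holds. By (F1), the OOD density has norm at most $\|f_0\|+c\,\epsilon k^{s/d}$. It therefore lies in $\mathcal F$ when $\epsilon=c_1k^{-s/d}$ for a small enough $c_1\le1/2$. Then $n\epsilon/k\le1/2$, and Lemma 1 gives risk at least $\epsilon/2\asymp n^{-s/(s+d)}$. ∎

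### B.4 Smooth ID Distributions

**Proof of Theorem 7.** *Upper bound.* Partition $[0,1]^d$ into $k^d$ equal cubes. Accept exactly the cubes that contain at least $\ell=\lceil\log n\rceil$ samples.

A cube that meets the OOD support contains a point near which the ID density vanishes. By (F4), its ID mass is at most $c_2k^{-(\sigma+d)}$. Choose the least $k$ with $nc_2k^{-(\sigma+d)}\le\ell/e^2$. The bound $\Pr[\mathrm{Bin}(n,u)\ge\ell]\le(enu/\ell)^\ell$ shows that each such cube is accepted with probability at most $e^{-\ell}\le1/n$. So the expected OOD risk is at most $1/n$.

Among $n+1$ points of the unit cube, at most $\ell k^d$ share their cube with fewer than $\ell$ others. By exchangeability, the expected ID risk is at most
$$\frac{\ell k^d}{n+1}\lesssim\Big(\frac{\log n}n\Big)^{\sigma/(\sigma+d)} .$$
In the exceptional cases of (F4), the same argument applies with any smaller positive number in place of $\sigma$.

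*Lower bound.* Fix a smooth density $f_1$ compactly supported in $(0,1/2)^d$ and equal to a constant $\beta>0$ on a ball $B(y_0,2\rho_0)$. Let $G=B(y_0,\rho_0)$. Fix an even integer $M>s$ and put
$$g(x)=\chi_0(x)|x|^M+1-\chi_0(x).$$
This function is smooth and satisfies $\min\{|x|^M,1\}\le g\le1$, so $\int\log(1/g)<\infty$.

For $\rho<\rho_0$, $\epsilon=\rho^\sigma$ and $y\in G$, define
$$f=\epsilon f_1+(1-\epsilon)f_0,\qquad f^y=\epsilon f_1\,g\big((\cdot-y)/\rho\big)+\omega f_0,$$
where $\omega\in[1-\epsilon,1]$ makes $f^y$ a density. Applying (F1) to $1-g$ shows that both norms are bounded independently of $\rho$ and $y$. We take $C_0$ strictly above this bound. Since $f^y\ge f$ outside $B(y,\rho)$,
$$\mathrm{KL}(f\,\|\,f^y)\le\epsilon\beta\rho^d\int\log(1/g)=c_3\rho^{\sigma+d}.$$

The density $f^y$ vanishes at $y$, but DSA requires it to vanish near $y$. So replace $g$ by $g\,(1-\chi_0(\cdot/\eta))$ and readjust $\omega$. By (F1), the subtracted function $|x|^M\chi_0(x/\eta)$ has norm $O(\eta^{M-\sigma})$, which tends to $0$ as $\eta\to0$. Hence $f^y$ is a limit in total variation of members of $\mathcal F$ that vanish near $y$. Each of these can be paired with the OOD distribution $\delta_y$.

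Suppose a learner $A$ has worst-case risk at most $\epsilon\beta\operatorname{vol}(G)/2$, which is at most $\epsilon$. By the previous paragraph,
$$a_y:=\mathbb E_{Z\sim(f^y)^n}A_Z(y)\le\epsilon\qquad\text{for every }y\in G .$$
On the other hand, $f$ is also an ID density of $\mathcal D_{\mathcal F}$, paired with a point mass outside the unit cube. It equals $\epsilon\beta$ on $G$, so the bound on the ID risk forces some $y\in G$ to satisfy
$$b_y:=\mathbb E_{Z\sim f^n}A_Z(y)\ge1/2 .$$
For this $y$, the data processing inequality gives
$$nc_3\rho^{\sigma+d}\ge\mathrm{KL}\big(\mathrm{Ber}(b_y)\,\|\,\mathrm{Ber}(a_y)\big)\ge\tfrac12\log(1/\epsilon)-\log2 .$$
Take $\rho=(c_4\log n/n)^{1/(\sigma+d)}$ with $c_3c_4<\sigma/(2(\sigma+d))$. The left side equals $c_3c_4\log n$, while the right side is $\big(\frac{\sigma}{2(\sigma+d)}-o(1)\big)\log n$. This is a contradiction for large $n$. Therefore
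$$\mathcal R_n(\mathcal D_{\mathcal F})\gtrsim\epsilon\asymp(\log n/n)^{\sigma/(\sigma+d)}.\qquad\blacksquare$$
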